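# Finding Local Minima in Decentralized Optimization: A Short Proof for PEDESTAL

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short convergence proof for PEDESTAL, the decentralized stochastic method of Xian and Huang. We show that $\tilde O(\epsilon^{-3})$ stochastic gradients suffice to find an $O(\epsilon,\sqrt\epsilon)$-second-order stationary point. The proof has three lemmas and uses only the original assumptions. The original main theorem is false as stated, so we prove a repaired version and give counterexamples to the original. For $\epsilon_H\ge\sqrt\epsilon$ we obtain the claimed complexity with all the claimed parameter orders, after randomizing the stopping time and applying each perturbation in installments. With a larger batch, the original updates need no change. For $\epsilon_H<\sqrt\epsilon$ the claimed rate fails, and we prove $\tilde O(\epsilon_H^{-6})$ instead.

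## 1 Introduction

In decentralized optimization, $n$ nodes that exchange messages only with their neighbors jointly solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_\xi F_i(x,\xi).\tag{1}$$

When $f$ is nonconvex, a small gradient does not rule out a saddle. One therefore asks for an $O(\epsilon,\epsilon_H)$-second-order stationary point, where $\|\nabla f\|=O(\epsilon)$ and $\lambda_{\min}(\nabla^2f)\ge-O(\epsilon_H)$.

Xian and Huang [2023] introduced PEDESTAL for this task. We refer throughout to the submitted version of their paper. Its Theorem 1 takes $\epsilon_H=\epsilon^\alpha$, $\theta=\min\{\max\{0,\frac{3-5\alpha}2\},1\}$ and

$$\begin{gathered}\eta=\tilde\Theta(\epsilon^\theta),\quad \beta,r=\Theta(\epsilon^{1+\theta}),\quad b_0=\Theta(\epsilon^{-1}),\quad b_1=\Theta(\max\{\epsilon^{2-\theta-5\alpha},1\}),\\ C_v=\Theta(\epsilon),\quad C_T=\tilde\Theta(\epsilon^{-\theta-\alpha}),\quad C_d=\tilde\Theta(\epsilon^{1-\alpha}),\end{gathered}\tag{2}$$

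and asserts gradient complexity $\tilde O(\epsilon^{-3}+\epsilon_H^{-5})$. Their appendix argues for this rate only when $\alpha\le1/2$. Two features make that argument long.

(1) Nodes change phase at different times. The argument sorts iterations into three types and merges the overlapping escaping intervals of different nodes.

(2) Escape from a saddle is shown by a simultaneous induction that spans 35 numbered equations and estimates the consensus error a second time.

*Can the guarantee be proved without this bookkeeping and without this induction?*

It can, once the statement is repaired. Our contributions are the following.

- We give a proof in three lemmas. A count of phase changes replaces (1). One consensus lemma, applied both to a run and to the difference of two runs, replaces (2).
- We cover the parameters (2) for every $\alpha\le1/2$. The same proof gives $\tilde O(\epsilon^{-3}+\epsilon_H^{-6})$ for all tolerances, either with the original updates or with batch size one.
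- We show that the original statement cannot be proved verbatim. Under (2), its stopping rule fails for all $\alpha\le1/2$, its one-step perturbation fails for $0<\alpha<1/3$, and its rate fails for all $\alpha>1/2$.

## 2 Related Work

Table 1 compares the statements. We know of no analysis of PEDESTAL other than the original one.

| Result | Range | Batch size $b_1$ | Perturbation | Gradient complexity |
|---|---|---|---|---|
| Original Theorem 1 (false as stated) | all | as in (2) | one step | $\tilde O(\epsilon^{-3}+\epsilon_H^{-5})$ |
| Corollary 1(a) | $\epsilon_H\ge\sqrt\epsilon$ | as in (2) | installments | $\tilde O(\epsilon^{-3})$ |
| Corollary 1(b) | all | $\tilde O(\epsilon^{-1}+\epsilon_H^{-2})$ | one step | $\tilde O(\epsilon^{-3}+\epsilon_H^{-6})$ |
| Corollary 1(c) | all | $1$ | installments | $\tilde O(\epsilon^{-3}+\epsilon_H^{-6})$ |

Table 1: Guarantees for PEDESTAL. The last three use a random stopping time.

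### 2.1 Decentralized Algorithms for First-Order Optimality

Without perturbations, PEDESTAL is a minibatch form of GT-HSGD (Xin et al. [2021]), which combines gradient tracking with STORM (Cutkosky and Orabona [2019]). Our Lemma 2 adapts the mean-square analysis of GT-HSGD. That method also outputs a random iterate, a device of Ghadimi and Lan [2013]. Studying gradient tracking through weighted norms of whole sequences is the small-gain approach of Nedić et al. [2017].

### 2.2 Centralized Algorithms for Second-Order Optimality

The comparison of two runs that differ along the most negative curvature direction is due to Jin et al. [2017]. Ge et al. [2019] and Li [2019] extended it to variance reduction, using the Lipschitz Hessian to bound the noise in the difference. Our Lemma 3 builds on these ideas.

The closest centralized result is that of Chen et al. [2022], who obtain $\tilde O(\epsilon^{-3}+\epsilon_H^{-6})$ with STORM, large batches and almost surely bounded noise. Splitting one move into small steps to protect a gradient estimator appears in SPIDER-SFO$^+$ (Fang et al. [2018]). Better dependence on $\epsilon_H$ is possible with other algorithms and oracles; see Chen et al. [2026].

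## 3 Method

### 3.1 Algorithm

Algorithm 1 has one new parameter, the number $m$ of installments. For $m=1$ its loop is exactly that of Xian and Huang. All samples are independent, and $\nabla F_i(\cdot,\xi_t^{(i)})$ denotes a minibatch average.

**Algorithm 1: PEDESTAL on node $i$.** Start with $x_0^{(i)}=x_0$, $v_{-1}^{(i)}=y_{-1}^{(i)}=0$ and $esc^{(i)}=-1$. Before the run, choose a common $\tau$ uniformly from $\{0,\dots,T-1\}$. For $t=0,\dots,\tau+C_T-1$:

1. If $t=0$, set $v_0^{(i)}=\nabla F_i(x_0,\xi_0^{(i)})$ using $b_0$ samples. Otherwise, using $b_1$ samples, set
$$v_t^{(i)}=\nabla F_i(x_t^{(i)},\xi_t^{(i)})+(1-\beta)\big(v_{t-1}^{(i)}-\nabla F_i(x_{t-1}^{(i)},\xi_t^{(i)})\big).$$
2. Set $y_t^{(i)}=\sum_jw_{ij}(y_{t-1}^{(j)}+v_t^{(j)}-v_{t-1}^{(j)})$.
3. If $esc^{(i)}=-1$ and $\|y_t^{(i)}\|\le C_v$, *draw* $\omega^{(i)}$ uniformly from the ball of radius $r$ about $0$, store the *anchor* $\tilde x^{(i)}=x_t^{(i)}$, and set $esc^{(i)}=0$ and $z_t^{(i)}=x_t^{(i)}$. Otherwise set $z_t^{(i)}=x_t^{(i)}-\eta y_t^{(i)}$.
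4. If $0\le esc^{(i)}<m$, add $\omega^{(i)}/m$ to $z_t^{(i)}$.
5. Set $x_{t+1}^{(i)}=\sum_jw_{ij}z_t^{(j)}$.
6. If $esc^{(i)}\ge0$, test whether $\|x_{t+1}^{(i)}-\tilde x^{(i)}\|>C_d$. If so, reset $esc^{(i)}=-1$ (a *break*). If not, increase $esc^{(i)}$ by one.

After the loop, return the network average $\bar x_\tau$ if at least $n/10$ counters are at least $C_T$.

### 3.2 Discussion

#### 3.2.1 Conditions of Termination

The original method stops the first time the counter test is passed. At that moment the gradient estimator may still be inaccurate (Example 1). We apply the same test at a time chosen in advance, which needs no coordination during the run.

#### 3.2.2 Stepsize and Batchsize

STORM sees a one-step perturbation through a single minibatch. If that batch misses the negative curvature, the iterates can return to the saddle forever (Example 2). With installments, $mb_1$ samples see the perturbation, and $mb_1=\tilde\Omega(\epsilon_H^{-2})$ is enough.

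#### 3.2.3 Small Stuck Region

Two coupled runs are hard to compare if other nodes keep drawing, because their drawing times can differ. We couple at the *last* draw made anywhere in the network. Breaks are rare, so this draw is usually followed by $C_T$ iterations in which no node changes phase.

## 4 Convergence Analysis

### 4.1 Assumptions

We use the five assumptions of Xian and Huang.

**Assumption 1.** $f^*=\inf f>-\infty$.

**Assumption 2.** $\mathbb E\nabla F_i(x,\xi)=\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.

**Assumption 3.** Every $\nabla F_i(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 4.** Every $\nabla^2F_i(\cdot,\xi)$ is $\rho$-Lipschitz.

**Assumption 5.** $W=(w_{ij})$ is doubly stochastic and $\lambda=\|W-J\|_{\rm op}<1$, where $J=\mathbf 1\mathbf 1^\top/n$.

Each $f_i$ inherits both Lipschitz bounds. A *constant* depends only on $L,\rho,\sigma,\lambda,n$ and on upper bounds for $f(x_0)-f^*$ and $\max_i\|\nabla f_i(x_0)\|$.

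### 4.2 Main Theorem

**Theorem 1.** *Under Assumptions 1–5 there is a constant $A_0$ with the following property. Let $A\ge A_0$, $\theta\in[0,1]$, $\epsilon,\epsilon_H\in(0,1]$ and $\ell=A\log(3d/\epsilon)$. Suppose $\ell^8\epsilon\le\epsilon_H^2$, and set*

$$\begin{gathered}\eta=\frac{\epsilon^\theta}{\ell^2},\quad\beta=r=\epsilon^{1+\theta},\quad b_0=\lceil\epsilon^{-1}\rceil,\quad b_1=\lceil\epsilon^{\theta-1}\rceil,\quad C_v=A\epsilon,\\ C_T=\Big\lceil\frac{\ell}{\eta\epsilon_H}\Big\rceil,\quad C_d=\frac{\ell^2\epsilon}{\epsilon_H},\quad T=\Big\lceil\frac1{\eta\epsilon^2}\Big\rceil,\quad m=\Big\lceil\frac{\ell^8}{b_1\epsilon_H^2}\Big\rceil.\end{gathered}\tag{3}$$

*Then Algorithm 1 uses $O(\ell^2\epsilon^{-3})$ stochastic gradients per node. With probability at least $1-A_0/A$ it returns $\bar x_\tau$, and*

$$\|\nabla f(\bar x_\tau)\|\le A\epsilon,\qquad\lambda_{\min}(\nabla^2f(\bar x_\tau))\ge-2\epsilon_H.$$

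**Corollary 1.** *Fix any success probability below one. Algorithm 1 finds an $O(\epsilon,\epsilon_H)$-second-order stationary point with gradient complexity*

- *(a) $\tilde O(\epsilon^{-3})=\tilde O(\epsilon^{-3}+\epsilon_H^{-5})$ for $0\le\alpha\le1/2$, with the parameter orders (2), up to logarithms when $\alpha=1/2$;*
- *(b) $\tilde O(\epsilon^{-3}+\epsilon_H^{-6})$ for all tolerances, with $m=1$;*
- *(c) $\tilde O(\epsilon^{-3}+\epsilon_H^{-6})$ for all tolerances, with $b_1=1$.*

*Proof.* The hypothesis $\ell^8\epsilon\le\epsilon_H^2$ holds for small $\epsilon$ when $\alpha<1/2$. In general it holds after replacing $\epsilon$ by $\mu/(A\log(3d/\mu))^{16}$, where $\mu=\min\{\epsilon,\epsilon_H^2\}$. For (a), use the $\theta$ of (2), for which $\max\{\epsilon^{2-\theta-5\alpha},1\}=\epsilon^{\theta-1}$. For (b), use $\theta=0$. For (c), use $\theta=1$. ∎

The explicit constants in the original appendix also contain logarithms. For $\epsilon_H<\sqrt\epsilon$, part (b) improves the bound $\tilde O(\epsilon\epsilon_H^{-8}+\epsilon^4\epsilon_H^{-11})$ stated there.

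The original theorem names no confidence level. Its appendix obtains logarithmic dependence on the failure probability by applying Azuma's inequality to noise that Assumption 2 bounds only in variance. Our dependence is polynomial. We do not optimize the dependence on $n$ or $\lambda$.

## 5 Conclusion

The $\tilde O(\epsilon^{-3})$ guarantee for PEDESTAL follows from one consensus estimate, one descent estimate and one coupling at the last draw. We leave one case undecided: whether $m=1$ with the batch size in (2) succeeds with constant probability under random stopping when $1/3\le\alpha\le1/2$.

## References

D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158:75–94, 1988.

Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.

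Z. Chen, D. Zhou, and Q. Gu. Faster perturbed stochastic gradient methods for finding local minima. *ALT*, 2022.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

R. Ge, Z. Li, W. Wang, and X. Wang. Stabilized SVRG: Simple variance reduction for nonconvex optimization. *COLT*, 2019.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23(4), 2013.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

Z. Li. SSRGD: Simple stochastic recursive gradient descent for escaping saddle points. *NeurIPS*, 2019.

A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 27(4), 2017.

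W. Xian and H. Huang. Finding local minima efficiently in decentralized optimization. *NeurIPS*, 2023.

R. Xin, U. A. Khan, and S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. *ICML*, 2021.

## A Proof of Theorem 1

### A.1 Notation

We write $\lesssim$ for an inequality up to a constant factor. Such factors never depend on $A$. Since $\ell\ge A_0$, we may assume that $\ell$ exceeds any given constant. Substituting (3) and using $\ell^8\epsilon\le\epsilon_H^2\le1$ gives

$$\begin{gathered}\eta C_v\le r,\quad r^2/T\le\eta^2\epsilon^2,\quad r^2/C_d\le\eta\epsilon,\quad C_T\eta\epsilon\le2C_d/\ell,\quad C_v\le C_d\le\epsilon_H/\ell^6,\\ m\eta\le2/\ell^2,\quad\beta C_T\le1,\quad C_T\le T\le2\epsilon^{-4},\quad C_d/r\le\epsilon^{-2}.\end{gathered}\tag{4}$$

We analyze a run of $2T$ iterations, independent of $\tau$. The actual run is a prefix of it.

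**Matrices.** Let $X_t,Y_t,V_t,P_t\in\mathbb R^{n\times d}$ have rows $x_t^{(i)}$, $y_t^{(i)}$, $v_t^{(i)}$ and $z_t^{(i)}-x_t^{(i)}+\eta y_t^{(i)}$. For such a matrix $Z$, let $\|Z\|$ be its Frobenius norm, $\bar Z$ its average row, and $Z^\perp=(I-J)Z$. Put $D_t=X_{t+1}-X_t$, and let $\nabla\mathbf f(X)$ have rows $\nabla f_i(x^{(i)})$. The updates are

$$X_{t+1}=W(X_t-\eta Y_t+P_t),\qquad Y_t=W(Y_{t-1}+V_t-V_{t-1}),\tag{5}$$

with $X_0^\perp=Y_{-1}=V_{-1}=0$.

**Gradient noise.** Let $N_t=V_t-\nabla\mathbf f(X_t)$. For the $q$-th samples of iteration $t$, let $\Psi_{t,q}(X)$ have rows $\nabla F_i(x^{(i)},\xi_{t,q}^{(i)})-\nabla f_i(x^{(i)})$. This map is centered and $2L$-Lipschitz, and its derivative is $2\rho$-Lipschitz. For $t\ge1$,

$$N_t=(1-\beta)N_{t-1}+\frac1{b_1}\sum_{q=1}^{b_1}M_{t,q},\qquad M_{t,q}=\Psi_{t,q}(X_t)-\Psi_{t,q}(X_{t-1})+\beta\Psi_{t,q}(X_{t-1}).\tag{6}$$

In lexicographic order, the $M_{t,q}$ are martingale differences.

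**Sequence norms.** Call a norm $|Z|$ on sequences $(Z_t)_{0\le t<k}$ *admissible* if it is a monotone norm of $(\|Z_t\|)_t$ and is not increased by the delay $Z\mapsto(0,Z_0,\dots,Z_{k-2})$.

### A.2 Outline

The first lemma says that the network average performs inexact gradient descent.

**Lemma 1 (Consensus Error).** *Let $g_1,\dots,g_n$ have $L$-Lipschitz gradients and average $g$. Take any sequences that satisfy (5) and its initial conditions for $t<k$ and are finite in an admissible norm. Put*

$$E_t=\nabla g(\bar X_t)-\bar V_t,\qquad U_t=\bar P_t+\eta E_t,\qquad B=|V-\nabla\mathbf g(X)|+|(\nabla\mathbf g(X_0),0,\dots,0)|.$$

*Then $\bar D_t=-\eta\nabla g(\bar X_t)+U_t$, and*

$$\text{(a)}\ \ |X^\perp|+|Y^\perp|+|E|\lesssim|D|+|P|+B,\qquad\text{(b)}\ \ |D|\lesssim|\bar D|+|P|+\eta B.$$

The second lemma applies it with $g_i=f_i$.

**Lemma 2 (Descent).** *Let $|Z|^2=\frac1T\sum_{t<2T}\mathbb E\|Z_t\|^2$, and let $Q$ be the total number of breaks. Then*

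$$|D|\lesssim\eta\epsilon,\qquad|X^\perp|+|Y|+|\nabla f(\bar x)|\lesssim\epsilon,\qquad\mathbb EQ\lesssim\frac T{\ell C_T}.$$

The third applies it to the difference of two runs, with quadratic $g_i$. Call iteration $t$ *calm* if all counters are nonnegative at its end and $\sum_{j\le t}\|D_j\|^2\le\epsilon^\theta$. Put $H_s=\frac1n\sum_i\nabla^2f_i(x_s^{(i)})$.

**Lemma 3 (Small Stuck Region).** *For $s<T$, let $\mathcal S_s$ be the event that some node draws in iteration $s$, that $\lambda_{\min}(H_s)\le-\epsilon_H$, and that iterations $s,\dots,s+C_T-1$ are calm. Then $\Pr(\mathcal S_s)\le e^{-\ell/8}$.*

*Proof of Theorem 1.* Consider four events.

1. $\|Y_\tau\|$, $\|X_\tau^\perp\|$ and $\|\nabla f(\bar x_\tau)\|$ are at most $C_v=A\epsilon$.
2. No break occurs in iterations $\tau,\dots,\tau+C_T-1$.
3. $\sum_{t<2T}\|D_t\|^2\le\epsilon^\theta$.
4. No $\mathcal S_s$ with $s<T$ occurs.

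By Lemma 2 and Markov's inequality, the first fails with probability $\lesssim A^{-2}$. Each break excludes at most $C_T$ values of $\tau$, so the second fails with probability at most $C_T\mathbb EQ/T\lesssim1/\ell$. The sum in the third has mean $T|D|^2\lesssim\eta=\epsilon^\theta/\ell^2$, so it fails with probability $\lesssim\ell^{-2}$. The fourth fails with probability at most $Te^{-\ell/8}\le1/A$. Hence all four hold with probability at least $1-A_0/A$. Assume that they do.

By event 1, every node whose counter is $-1$ draws in iteration $\tau$. By event 2, all counters then reach $C_T$, so $\bar x_\tau$ is returned. Event 1 bounds its gradient.

Let $s\le\tau$ be the last iteration of the actual run in which any node draws. Every node's final escaping phase began no later than $s$, so iterations $s,\dots,\tau+C_T-1$ are calm. Event 4 now forces $\lambda_{\min}(H_s)>-\epsilon_H$.

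Both $x_s^{(i)}$ and $x_\tau^{(i)}$ lie within $C_d$ of the same anchor, and $\|x_\tau^{(i)}-\bar x_\tau\|\le C_v\le C_d$. Therefore

$$\|\nabla^2f(\bar x_\tau)-H_s\|_{\rm op}\le3\rho C_d\le\epsilon_H,$$

which gives the curvature bound. Each node evaluates at most $b_0+4b_1T=O(\ell^2\epsilon^{-3})$ gradients. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

Averaging (5) gives $\bar Y_t=\bar V_t$, and hence the formula for $\bar D_t$. Since $(I-J)W=(W-J)(I-J)$,

$$\|Y_t^\perp\|\le\lambda\|Y_{t-1}^\perp\|+\|V_t-V_{t-1}\|,\qquad\|X_{t+1}^\perp\|\le\lambda\|X_t^\perp\|+\eta\|Y_t^\perp\|+\|P_t\|.$$

The sequence $(V_t-V_{t-1})_t$ has norm at most $L|D|+2B$. Let $X^+=(X_{t+1}^\perp)_t$, whose delay is $X^\perp$. Taking norms gives

$$|Y^\perp|\le\frac{L|D|+2B}{1-\lambda},\qquad|X^\perp|\le|X^+|\le\frac{\eta|Y^\perp|+|P|}{1-\lambda}.$$

Together with $|E|\le L|X^\perp|+B$, this proves (a). For (b),

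$$|D|\le\sqrt n\,|\bar D|+2|X^+|\lesssim|\bar D|+|P|+\eta B+\eta|D|.$$

The last term is absorbed on the left because $\eta\le\ell^{-2}$. ∎

### B.2 Proof of Lemma 2

The norm is admissible, and all second moments are finite by induction on $t$. We use Lemma 1 with $g_i=f_i$.

**Noise.** We have $\mathbb E\|N_0\|^2\lesssim1/b_0$. By (6) and orthogonality of martingale differences,

$$\mathbb E\|N_t\|^2-(1-\beta)\mathbb E\|N_{t-1}\|^2\lesssim\big(\beta^2+\mathbb E\|D_{t-1}\|^2\big)/b_1.$$

Summing over $t$ and using $\beta b_1\ge\ell^4\eta^2$,

$$|N|^2\lesssim\frac1{\beta b_0T}+\frac\beta{b_1}+\frac{|D|^2}{\beta b_1}\lesssim\epsilon^2+\frac{|D|^2}{\ell^4\eta^2}.$$

Since $B=|N|+\|\nabla\mathbf f(X_0)\|/\sqrt T$, we obtain

$$\eta B\lesssim\eta\epsilon+|D|/\ell^2.\tag{7}$$

**Perturbations.** A node travels more than $C_d$ between a draw and the following break. So $C_dQ\le\sqrt n\sum_{t<2T}\|D_t\|$, and

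$$\mathbb EQ\lesssim T|D|/C_d.\tag{8}$$

There are at most $n+Q$ draws. Each contributes at most $(\eta C_v+r)^2\le4r^2$ to $\sum_t\|P_t\|^2$. By (4) and (8),

$$|P|^2\lesssim\eta^2\epsilon^2+\eta\epsilon|D|.\tag{9}$$

**Descent.** Smoothness, the identity $\eta\nabla f(\bar x_t)=U_t-\bar D_t$, and $\eta L\le1/2$ give

$$f(\bar x_{t+1})-f(\bar x_t)\le\frac{\langle U_t-\bar D_t,\bar D_t\rangle}\eta+\frac L2\|\bar D_t\|^2\le\frac{2\|U_t\|^2-\|\bar D_t\|^2}{4\eta}.$$

Summing yields $|\bar D|\lesssim\eta\epsilon+|U|$. Now apply Lemma 1(b), then Lemma 1(a), then (7) and (9):

$$|D|\lesssim\eta\epsilon+|P|+\eta|D|+\eta B\lesssim\eta\epsilon+\sqrt{\eta\epsilon|D|}+|D|/\ell^2.$$

Thus $|D|\lesssim\eta\epsilon$, and so $|P|\lesssim\eta\epsilon$ and $B\lesssim\epsilon$.

Lemma 1(a) now gives $|X^\perp|+|Y^\perp|+|E|\lesssim\epsilon$. The identities $\eta\bar Y_t=\bar P_t-\bar D_t$ and $\nabla f(\bar x_t)=\bar Y_t+E_t$ give the bounds on $Y$ and $\nabla f(\bar x)$. The bound on $\mathbb EQ$ follows from (8) and (4). ∎

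### B.3 Proof of Lemma 3

Condition on the history through step 2 of iteration $s$. It determines $H=H_s$ and which nodes draw. We may assume that some node $i_0$ draws and that $\lambda_{\min}(H)=-\gamma$ with $\epsilon_H\le\gamma\le L$. Let $u$ be a corresponding unit eigenvector.

Renumber the iterations so that $s=0$. Put $a=1+\eta\gamma$ and $K=\lceil\ell/(\eta\gamma)\rceil$. By (4),

$$m\le K\le C_T,\qquad a^m\le2,\qquad a^K\ge e^{\ell/2},\qquad\eta\gamma K\le2\ell,\qquad\log K\le\ell.$$

**Step 1: two runs.** Assign samples and a potential draw to every node and iteration in advance. Let $\omega$ be the draw of $i_0$ in iteration $0$. Obtain $\omega'$ by resampling uniformly on the chord of the ball through $\omega$ parallel to $u$, and write $\omega-\omega'=\zeta u$. Almost surely $\zeta\ne0$. A second, primed run uses $\omega'$ and shares all other randomness. Then

$$\Pr(\mathcal S)^2\le\Pr(\mathcal S\cap\mathcal S'),\qquad\Pr(|\zeta|\le h)\le dh/r\quad(h>0).\tag{10}$$

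The first inequality is Jensen's, because the runs are independent and identically distributed given the chord and the shared randomness.

For the second, condition on a chord of half-length $c$. Then $\Pr(|\zeta|\le h)\le\min\{1,h/c\}=\Pr(|\langle\omega,u\rangle|\le h)$. The unconditional density of $\langle\omega,u\rangle$ is at most $d/(2r)$, because the ball contains the double cone over its equatorial section.

Let $k$ be the largest integer in $[1,K]$ such that iterations $0,\dots,k-2$ are calm in both runs. The event $\{t<k\}$ is determined before iteration $t$. For $1\le t<k$, the two runs enter iteration $t$ with the same anchors and the same nonnegative counters, so neither draws. For all $t<k$, each row of $X_t$ and of $X'_t$ is within $2C_d$ of the corresponding row of $X_0$.

Write $\hat Z=(Z-Z')/\zeta$ for any quantity $Z$. For $t<k$ the hatted sequences satisfy (5) with zero initial data. The matrix $\hat P_t$ has the single nonzero row $u/m$ when $t<m$, and vanishes afterwards.

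For each outcome, use the admissible norm

$$|Z|=\sum_{t<k}a^{-t}\|Z_t\|+\Big(m\sum_{t<k}a^{-2t}\|Z_t\|^2\Big)^{1/2}.$$

A delay multiplies this norm by at most $1/a$. Also

$$|\hat P|\le2,\qquad|Z|\le2K\max_{t<k}a^{-t}\|Z_t\|,\qquad\max_{t<k}a^{-t}\|\hat X_t\|\le|\hat D|.\tag{11}$$

Write $\|\cdot\|_{L^\ell}$ for the $L^\ell$ norm of a random variable, and put $\Lambda=\big\||\hat D|\big\|_{L^\ell}$. By Assumption 3, the hatted quantities in these at most $K$ iterations are bounded deterministically. In particular $\Lambda<\infty$.

**Step 2: noise in the difference.** Lemma 5 gives

$$\|\hat M_{j,q}\|\lesssim\|\hat D_{j-1}\|+(\|D_{j-1}\|+\beta)\|\hat X_{j-1}\|.$$

Fix $t<K$. By (6) and $\hat N_0=0$, on $\{t<k\}$ the matrix $a^{-t}\hat N_t$ equals the martingale sum

$$\sum_{j=1}^t\sum_{q=1}^{b_1}\frac{a^{-t}(1-\beta)^{t-j}}{b_1}\mathbf 1_{\{j<k\}}\hat M_{j,q}.$$

Calmness gives $\sum_{1\le j<k}\|D_{j-1}\|^2\le\epsilon^\theta$, and (4) gives $K\beta^2\le\epsilon^\theta$. By the definition of the norm and (11), the squared norms of the terms above therefore sum to at most a constant times

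$$\frac1{b_1}\Big(\frac1m+\epsilon^\theta\Big)|\hat D|^2\le\frac{2\epsilon_H^2}{\ell^8}|\hat D|^2.$$

Apply Lemma 4 with $p=\ell$. Taking the maximum over $t$ costs a factor $K^{1/\ell}\le e$. So $\nu=\max_{t<k}a^{-t}\|\hat N_t\|$ satisfies

$$\|\nu\|_{L^\ell}\lesssim\epsilon_H\Lambda/\ell^3.\tag{12}$$

**Step 3: the difference is nearly linear.** Apply Lemma 1 to the hatted sequences with $g_i(w)=\frac12w^\top\nabla^2f_i(x_0^{(i)})w$. From now on $E$, $U$ and $B$ refer to this application. By Assumption 4,

$$\|\hat V_t-\nabla\mathbf g(\hat X_t)\|\le\|\hat N_t\|+2\rho C_d\|\hat X_t\|\qquad(t<k).$$

Hence $\eta B\lesssim\eta K(\nu+C_d|\hat D|)$ by (11). Since $\eta K\le2\ell/\epsilon_H$, (12) and (4) give $\|\eta B\|_{L^\ell}\lesssim\Lambda/\ell^2$. With Lemma 1(a) and $\eta\le\ell^{-2}$,

$$\big\|\eta B+\eta|E|\big\|_{L^\ell}\lesssim(1+\Lambda)/\ell^2.\tag{13}$$

Let $w_t$ be the average row of $\hat X_t$, and let $\Gamma=I-\eta H$. Lemma 1 says that $w_{t+1}=\Gamma w_t+U_t$. As $w_0=0$,

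$$w_{t+1}-w_t=U_t+\sum_{j<t}(\Gamma-I)\Gamma^jU_{t-1-j}.$$

The symmetric matrix $\Gamma$ has spectrum in $[0,a]$, and $(1-x)x^j\le\frac1{j+1}$ on $[0,1]$. Thus $a^{-j}\|(\Gamma-I)\Gamma^j\|_{\rm op}\le\frac1{j+1}+\eta\gamma$. These bounds sum to $O(\ell)$ over $j<K$, so the sequence $(w_{t+1}-w_t)_t$ has norm $\lesssim\ell|U|$. Lemma 1(b) now gives

$$|\hat D|\lesssim\ell(1+\eta|E|)+\eta B.$$

By (13), $\Lambda\lesssim\ell+\Lambda/\ell$, and so $\Lambda\lesssim\ell$. The right side of (13) is therefore $\lesssim1/\ell$. Markov's inequality for the $\ell$-th moment yields

$$\Pr\big(\eta|E|>1/(4n)\big)\le e^{-\ell}.\tag{14}$$

**Step 4: growth along $u$.** On $\mathcal S\cap\mathcal S'$ we have $k=K$. Both runs end within $C_d$ of the same anchors, so $|\zeta|\,\|w_K\|\le2C_d$. On the other hand, $\Gamma u=au$ gives

$$a^{-K}\langle u,w_K\rangle=\sum_{t<K}a^{-t-1}\langle u,U_t\rangle\ge\frac{a^{-m}}n-\eta|E|\ge\frac1{2n}-\eta|E|.$$

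Outside the event in (14), these inequalities force $|\zeta|\le8nC_de^{-\ell/2}$. By (10) and (4),

$$\Pr(\mathcal S)^2\le e^{-\ell}+8nd\epsilon^{-2}e^{-\ell/2}\le e^{-\ell/4}.\qquad∎$$

## C Additional Theoretical Results

These examples show where the original statement fails. They are not used in the proof of Theorem 1. In each, $n=m=1$, $x_0=0$, the parameters are as in (2), and $\epsilon\to0$. Assumptions 1–5 hold with constants independent of $\epsilon$. Let $\phi$ be a fixed smooth, compactly supported function equal to $x^2/2$ on $[-1,1]$.

### C.1 Stopping at the First Passed Test

**Example 1.** *For $0\le\alpha\le1/2$, the original stopping rule can return a point with gradient $\epsilon^{7/8}$, with probability $1-o(1)$.*

Let $F(x,\xi)=x^2/2+\xi x$, where $\xi=q^{-1/2}$ with probability $q=\epsilon^{7/4}$ and $\xi=0$ otherwise. The first $C_T$ iterations use at most $b_0+b_1C_T=\tilde O(\epsilon^{-3/2})$ samples. With probability $1-o(1)$ they all vanish.

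In that case $v_t=x_t$, the node draws at $t=0$, and $|x_t|\le r<C_d$ throughout. The method returns $0$, where $f'(0)=\epsilon^{7/8}$.

### C.2 One-Step Perturbations with Small Batches

**Example 2.** *For $0<\alpha<1/3$, the iterates can stay forever where $f''/\epsilon_H\to-\infty$, with probability $1-o(1)$.*

Here $b_1\epsilon_H\to0$. Put $q=\sqrt{\epsilon_H/b_1}$ and $\kappa=\beta/\eta=\tilde\Theta(\epsilon)$. Let $F(x,\xi)=\xi\phi(x)$, where $\xi=-1$ with probability $q$ and $\xi=\kappa$ otherwise. On $[-1,1]$ we have $f''\sim-q$, and $q/\epsilon_H\to\infty$.

The node draws at $t=0$. With probability at least $1-b_1q=1-o(1)$, the next batch mean $\bar\xi_1$ equals $\kappa$, so $v_1=\kappa x_1$. Whenever $v_t=\kappa x_t$, we get $x_{t+1}=(1-\beta)x_t$ and

$$v_{t+1}=(1-\beta)v_t+\bar\xi_{t+1}\big(x_{t+1}-(1-\beta)x_t\big)=\kappa x_{t+1},$$

whatever the samples are. So $|x_t|\le r$ for all $t$, and the node never draws again.

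For $1/3\le\alpha\le1/2$, take instead $\xi=\kappa-1+\mathrm{Bin}(2,\frac12-q)$ with $q=\frac14b_1^{-1/2}\gg\epsilon_H$. The same trap occurs with probability $\binom{2b_1}{b_1}(\frac14-q^2)^{b_1}=\Theta(b_1^{-1/2})$. This rules out the high-probability escape asserted in Lemma 7 of the original paper.

### C.3 Smaller Tolerance for Second-Order Optimality

**Example 3.** *For $\alpha>1/2$ there is a noiseless problem on which no iterate within the claimed budget is $O(\epsilon,\epsilon_H)$-second-order stationary.*

Fix $1/2<\alpha'<\min\{\alpha,1\}$ and put $\gamma=\epsilon^{\alpha'}\gg\epsilon_H$. On $\mathbb R\times\mathbb R^3$ let $f(x)=\gamma^3G(x/\gamma)$, where

$$G(p,w)=-\chi(p)+\sum_{j=1}^3(1+4\cos p_j)\phi(w_j),\qquad p_j=p+2\pi j/3.$$

Here $\chi(p)=p$ for $|p|\le\gamma^{-3}$, $|\chi|\le2\gamma^{-3}$, and the first three derivatives of $\chi$ are $O(1)$. Some $\cos p_j$ is always at most $-1/2$, so $\lambda_{\min}(\nabla^2f)\le-\gamma$ wherever $\|w\|\le1$.

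In the coordinates $(p,w)$, the method is perturbed gradient descent on $G$. Its step is $\mu=\eta\gamma\to0$, its perturbation radius is $r/\gamma\to0$, and its break distance is $C_d/\gamma\to\infty$.

Let $\Phi=\|(w_je^{4\sin p_j})_j\|$, which is comparable to $\|w\|$. Suppose that $\|w\|$ is below a small constant and $|p|\le\gamma^{-3}$.

- A gradient step adds $\mu(1+O(\|w\|^2))$ to $p$ and multiplies $w_j$ by $1-\mu-4\mu\cos p_j$. It therefore multiplies $\Phi$ by at most $e^{-\mu/2}$.
- A draw changes $\Phi$ to at most $2\Phi+O(r/\gamma)$.
- Consecutive draws are separated by a break, and hence by at least $3/\mu$ gradient steps. These divide $\Phi$ by more than $4$.

By induction, $\|w\|=O(r/\gamma)$ and $|p|=O(1+\mu t)$ at iteration $t$, as long as $\mu t=o(\gamma^{-3})$.

With the batch size in (2), the budget $\tilde O(\epsilon^{-3}+\epsilon_H^{-5})$ allows $t=\tilde O(\epsilon^{-2-\theta})$ iterations. Then $\mu t=\tilde O(\gamma\epsilon^{-2})=o(\gamma^{-3})$, so every iterate has curvature at most $-\gamma$.

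## D Auxiliary Lemmas

**Lemma 4 (Burkholder [1988]).** *Let $(d_j)$ be a finite martingale difference sequence in a Hilbert space, and let $p\ge2$. Then*

$$\Big\|\sum_jd_j\Big\|_{L^p}\le(p-1)\Big\|\Big(\sum_j\|d_j\|^2\Big)^{1/2}\Big\|_{L^p}.$$

**Lemma 5.** *If $\Psi$ is $L$-Lipschitz and its derivative is $\rho$-Lipschitz, then*

$$\|\Psi(x_1)-\Psi(x_1-w_1)-\Psi(x_0)+\Psi(x_0-w_0)\|\le L\|w_1-w_0\|+\rho\|x_1-x_0\|\,\|w_0\|.$$

*Proof.* Replacing $w_1$ by $w_0$ changes the left side by at most $L\|w_1-w_0\|$. The resulting vector is $\int_0^1[\Psi'(x_1-hw_0)-\Psi'(x_0-hw_0)]w_0\,dh$, whose norm is at most $\rho\|x_1-x_0\|\,\|w_0\|$. ∎
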